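# A Short Proof of Convergence for the Hystery Unit

Claude

*Autonomous unpublished manuscript*

## Abstract

The hystery unit is a model of short term memory built from two families of hyperbolic tangent curves. When its input alternates monotonically between two fixed values, its output is known to approach a hysteresis loop. This note derives that theorem from one identity, which is linear in the indices of the two curves. The proof covers every positive coercive field, positive amplitude, bias and starting point. It gives the limiting indices, the monotonicity of the approach and the exact geometric rate at once, and it shows that the loop has nonempty interior.

## Introduction

The output of the hystery unit follows one curve while the input rises and switches to another when the input falls. The main theorem of the report introducing the unit [1] says that under a.c. input, with or without d.c. bias, these curves settle into a closed loop. The biased and unbiased cases are proved there separately, in Equations 43–75. Each proof solves for one index in terms of the preceding one and simplifies a fixed point of the resulting recurrence. It then determines on which side of that point the indices lie, and finally proves monotonicity. I recall a later journal treatment of the model [2], but have not been able to compare its proof.

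Hyperbolic tangent branches are also used in magnetic modeling [3, 4], and convergence to a loop is a familiar property of differential, or Duhem, models of hysteresis [5, 6]. The closest general result I know is due to Vasquez-Beltran, Jayawardhana and Peletier [7, Propositions 3.5 and 3.6]. It applies to the differential form of the hystery unit and yields a unique attracting cycle. Its proof uses four lemmas followed by two arguments by contradiction, and it gives neither the limiting indices nor the rate. For models that are affine in the output, the standard route is to integrate over one period and solve for the periodic state, as Ikhouane, Mañosa and Pujol do for friction models [8]. For the hystery unit this route leads to a quotient in four hyperbolic tangents, whose reduction occupies Equations 62–65 of [1].

The proof below avoids that computation by leaving the condition at a reversal unsolved. Once a common denominator is cleared, the limit is verified by the evenness of cosh, and convergence follows by subtraction. Subtracting a fixed point from an affine relation is a standard device. The case of equal indices in the identity below is essentially the magnetization curve calculation of [1, Equations 20–23]. The contribution here is to allow unequal indices and to observe that this one identity then proves the whole theorem.

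The next sections define the unit, state the two theorems, derive the identity, and treat the unbiased and biased cases in turn. No result from the references is used.

## The Hystery Unit

Fix a coercive field $H>0$, written $H_c$ in [1]. The rising curve of index $p$ and the falling curve of index $q$, for real $p$ and $q$, are

$$
\begin{aligned}
R_p(x)&=\tanh(x-H)+p\,[1-\tanh(x-H)],\\
F_q(x)&=\tanh(x+H)-q\,[1+\tanh(x+H)].
\end{aligned}\tag{1}
$$

Both bracketed factors lie strictly between 0 and 2, so each point of the plane is on exactly one curve of each family. The output $y$ follows the rising curve through the current point while the input $x$ increases, and the falling curve while $x$ decreases. Thus **the curves used before and after a reversal meet at the reversal point**. The optional saturation factor $B_s$ of [1] only rescales $y$ and is omitted.

An *a.c. input* of amplitude $a>0$ and bias $b$ moves in monotone sweeps back and forth between the trough $b-a$ and the peak $b+a$. The unit may start at any point $(x_0,y_0)$ of the plane, with a first sweep that rises to the peak or falls to the trough. Let $\eta_k^+$ be the index of the $k$th rising sweep and $\eta_k^-$ that of the $k$th falling sweep. Write

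$$
w(x)=e^{2x}+e^{2H},
$$

a positive and strictly increasing function.

**Theorem 1.** *Let $H>0$, $a>0$ and $b\in\mathbb R$, and put*

$$
\lambda=\frac{\sinh 2H}{\cosh 2a+e^{2H}\cosh 2b},\qquad
\eta^\pm=\lambda e^{\pm2b},\qquad
\rho=\frac{w(b-a)}{w(b+a)}\cdot\frac{w(-b-a)}{w(-b+a)}.\tag{2}
$$

*The curves $R_{\eta^+}$ and $F_{\eta^-}$ form a hysteresis loop: they meet at $x=b\pm a$, and between these points the falling curve is strictly above the rising one. From every starting point, the a.c. input of amplitude $a$ and bias $b$ gives*

$$
\eta_k^\pm-\eta^\pm=\rho^{\,k-1}(\eta_1^\pm-\eta^\pm),\qquad 0<\rho<1.\tag{3}
$$

*Each of the two index sequences therefore converges monotonically, and the curves followed by the output converge uniformly to the two branches of the loop.*

**Theorem 2.** *Let $H>0$, $a>0$ and $b=0$. From any starting point, let $\eta_1,\eta_2,\dots$ be the indices of all the sweeps, rising and falling, in order. Then*

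$$
\eta_k\longrightarrow\eta=\frac{\sinh 2H}{\cosh 2a+e^{2H}}.
$$

*Unless the sequence is constant, its odd and even terms approach $\eta$ monotonically from opposite sides.*

## The Gap Between Two Curves

Let $D(x)=2\cosh(x+H)\cosh(x-H)>0$. The product formulas for hyperbolic functions give

$$
D(x)=\cosh 2x+\cosh 2H,\qquad D(x)\tanh(x\pm H)=\sinh 2x\pm\sinh 2H.
$$

Multiplication by $D(x)$ therefore turns the two bracketed factors in Equation 1 into $w(-x)$ and $w(x)$, respectively. Hence

$$
\boxed{\,D(x)\,[F_q(x)-R_p(x)]=2\sinh 2H-p\,w(-x)-q\,w(x).\,}\tag{4}
$$

## Proof of Theorem 2

The unbiased case shows the idea, although the proof of Theorem 1 does not depend on it. At every reversal, whether at $a$ or at $-a$, the gap in Equation 4 vanishes, so

$$
\eta_k\,w(-a)+\eta_{k+1}\,w(a)=2\sinh 2H=\eta\,w(-a)+\eta\,w(a).
$$

The second equality is the definition of $\eta$. Thus

$$
\eta_{k+1}-\eta=-\frac{w(-a)}{w(a)}\,(\eta_k-\eta),
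$$

and the multiplier lies strictly between $-1$ and $0$. ∎

## Proof of Theorem 1

There are two steps: checking that the loop closes, and subtracting it from the actual motion.

For the first, put $p=\lambda e^{2b}$ and $q=\lambda e^{-2b}$ in Equation 4. Then

$$
p\,w(-x)+q\,w(x)=2\lambda\,[\cosh 2(x-b)+e^{2H}\cosh 2b],
$$

and the definition of $\lambda$ gives

$$
D(x)\,[F_{\eta^-}(x)-R_{\eta^+}(x)]=2\lambda\,[\cosh 2a-\cosh 2(x-b)].\tag{5}
$$

The right side is zero at $x=b\pm a$ and positive in between, so the two curves form a loop.

For the second, let $R_p$ and $F_q$ be the curves that the unit actually uses on the two sides of a reversal at $x=b\pm a$. Call $p-\eta^+$ and $q-\eta^-$ their *errors*. At this $x$, the gap in Equation 4 vanishes both for $(p,q)$ and for $(\eta^+,\eta^-)$. Subtraction gives

$$
(p-\eta^+)\,w(-x)+(q-\eta^-)\,w(x)=0.\tag{6}
$$

Passing a peak therefore multiplies the error by $-w(-b-a)/w(b+a)$, and passing a trough multiplies it by $-w(b-a)/w(-b+a)$. A full cycle multiplies it by the product of these numbers, which is $\rho$. Since $w$ is positive and strictly increasing, both fractions defining $\rho$ in Equation 2 lie strictly between 0 and 1. This proves Equation 3.

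Finally, by Equation 1, changing an index by $\delta$ moves its curve vertically by at most $2|\delta|$. The convergence of the curves is therefore uniform. ∎

## Two Further Observations

The limiting indices need not be guessed. Suppose that $R_p$ and $F_q$ meet at both $b-a$ and $b+a$. Subtracting the two instances of Equation 4 gives

$$
2\sinh 2a\,\bigl(q\,e^{2b}-p\,e^{-2b}\bigr)=0.
$$

So $(p,q)$ is a multiple of $(e^{2b},e^{-2b})$, and either instance shows that the multiple is $\lambda$.

The report [1] also asks when a unit that starts at $(0,0)$ with a rising sweep is on its limiting curve immediately. Multiplying $R_{\eta_1^+}(0)=0$ by $D(0)$ gives $\eta_1^+=\sinh 2H/(1+e^{2H})$. This equals $\eta^+$ exactly when

$$
\cosh 2a=e^{2b}+e^{2H}\sinh 2b,\tag{7}
$$

a shorter form of Equation 78 of [1]. The right side is strictly increasing in $b$ and equals 1 at $b=0$. Such an amplitude $a>0$ therefore exists precisely when $b>0$, and it is then unique.

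## Concluding Remarks

Both convergence theorems come from Equation 4. At the limiting indices, its right side is even about the bias, so a loop that closes at the peak also closes at the trough. Since that side is affine in the indices, each cycle multiplies any departure from the loop by the same factor. The full memory conjecture of [1] is a separate question and is not addressed here.

## References

1. The report introducing the hystery unit, in particular its sections "Model 4: The Hystery Unit", "Proof of Theorem 2" and "Proof of Theorem 1". The copy used has no title page; I attribute it from memory to M. D. Tom and M. F. Tenorio.
2. M. D. Tom and M. F. Tenorio, "A neural computation model with short-term memory," *IEEE Transactions on Neural Networks* 6 (1995). Cited from memory.
3. R. I. Potter and R. J. Schmulian, "Self-consistently computed magnetization patterns in thin magnetic recording media," *IEEE Transactions on Magnetics* 7 (1971). Cited from memory.
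4. J. Takács, "A phenomenological mathematical model of hysteresis," *COMPEL* 20 (2001).
5. B. D. Coleman and M. L. Hodgdon, "A constitutive relation for rate-independent hysteresis in ferromagnetically soft materials," *International Journal of Engineering Science* 24 (1986), 897–919.
6. J. Oh and D. S. Bernstein, "Semilinear Duhem model for rate-independent and rate-dependent hysteresis," *IEEE Transactions on Automatic Control* 50 (2005), 631–645.
7. M. A. Vasquez-Beltran, B. Jayawardhana and R. Peletier, "Modeling and analysis of Duhem hysteresis operators with butterfly loops," arXiv:2107.10101 (2021).
8. F. Ikhouane, V. Mañosa and G. Pujol, "Minor loops of the Dahl and LuGre models," arXiv:1812.00175 (2018).
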